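# Adaptive Search for Sparse Targets: Two Steps Are Optimal up to a Factor of Four in Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bashan, Raich and Hero proposed a two-step policy, ARAP, that concentrates a fixed energy budget on an unknown region of interest (ROI). Their cost charges each ROI cell the inverse of the energy it receives. We bound how much energy any other policy can save under this cost, for a static signal in white Gaussian noise. We prove a lower bound for policies that use any number of steps, choose arbitrary beams, and know the signal up to a random permutation of the cells. One explicit two-step policy, which knows nothing about the signal, meets this bound on every signal with four times the energy. Hence, under any exchangeable prior, no policy saves more than a factor of 4 (6.02 dB) over ARAP. An example shows that a factor arbitrarily close to 3 (4.77 dB) can be saved. As the signal-to-noise ratio of the weakest target grows, the worst-case factor tends to exactly 3. In the same limit, a policy that does not know the signal needs a factor of exactly 3 with two steps, and exactly 2 with three or more.

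## I. Introduction

A sensor must divide an energy budget among $Q$ cells, a few of which contain targets. Bashan, Raich and Hero [1] score an allocation by summing the inverse energies given to the target cells. Their adaptive resource allocation policy (ARAP) scans all cells equally, computes posterior probabilities, and water-fills the remaining energy. It is optimal among two-step policies of that form. For a fixed prior, its cost at high signal-to-noise ratio (SNR) approaches that of an oracle that knows the ROI.

At a given SNR the oracle may be far out of reach, so this comparison does not show how much a better policy could gain. Such a policy might take many steps or combine cells in wide beams. We ask how much extra energy a two-step policy needs in order to match all such competitors. Throughout, the signal is static and the noise is white Gaussian. We obtain four results.

(i) A lower bound holds for every policy and every signal, with the cost averaged over permutations of the cells (Theorem 1).

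(ii) A fixed two-step policy meets that bound with four times the energy, for every $Q$, SNR and signal (Theorem 2). It uses neither the number of targets nor their amplitudes. ARAP inherits the factor 4 under every exchangeable prior.

(iii) No factor below 3 suffices for ARAP in general, even with targets of one known amplitude. The example has a prior so sparse that a second target is unlikely (Theorem 4). If every target has SNR at least $S$, the factor $3+O(\log S/S)$ suffices (Theorem 3).

(iv) For policies that do not know the signal, the best factor as $S\to\infty$ is 3 with two steps and 2 with any larger number. Without a restriction on SNR, the two-step factor lies in $[3.35,4]$ (Theorems 2–5).

Section II defines the problem and proves the lower bound. Section III constructs the policies, and Section IV shows that extra energy is necessary. Section V concludes.

### A. Related work

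The closest work is by Wei and Hero, who study a Bayesian mean squared error that adds a prior precision to each cell's energy. In [2] they construct multistage policies, report simulated improvements over two stages, and call for bounds more refined than the oracle bound. In [3] they bound the two-stage error from above by Chernoff coefficients and derive rates of convergence to the oracle. Neither paper bounds the energy that further stages can save. Our theorems concern the cost of [1], without the additive term. Non-uniform priors for ARAP are considered in [4].

For detection and support recovery, adaptive procedures and lower bounds appear in [5]–[8]. From Castro [7] we take random relabelling of cells and the comparison of signals that differ in one entry. Here these are applied to ratios of energies. Screening followed by verification goes back at least to Posner [9], and the efficiency of three stages in hypothesis testing is due to Lorden [10]. One of our examples uses Wald's sequential test [11].

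Our criterion combines instance optimality [12] with resource augmentation [13]. Benchmarks averaged over permutations are used for bandits in [14], and adaptivity gaps with enlarged budgets are studied in [15]. Our allocation rule is inspired by the e-value version of the Benjamini–Hochberg procedure [16], and its analysis uses the leave-one-out device from multiple testing. To our knowledge, no constant-factor comparison between two-step and unrestricted policies was known for the cost of [1].

## II. Problem formulation

Let $\theta\in\mathbb R^Q$ be the signal, $\Psi=\{i:\theta_i\ne0\}$ the ROI, and $k=|\Psi|$. A *policy* takes finitely many steps. At step $t$ it chooses a matrix $A(t)$, using past observations and an independent random seed, and observes
$$y(t)=A(t)\theta+n(t),$$
where $n(t)$ is fresh standard Gaussian noise. With $A_i(t)$ the $i$th column, cell $i$ receives energy
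$$\lambda(i,t)=\|A_i(t)\|^2,\qquad \Lambda(i)=\sum_t\lambda(i,t).$$
The policy has *budget* $B$ if $\sum_i\Lambda(i)\le B$ for every outcome. This includes the model of [1, Sec. II-A] with static returns and unit-norm beam weights. A policy is *pointwise* if $A(t)=\mathrm{diag}\{\sqrt{\lambda(i,t)}\}$. All policies we construct are pointwise, while our lower bounds allow arbitrary matrices.

The cost is
$$J(\theta)=\mathrm E_\theta\sum_{i\in\Psi}\frac1{\Lambda(i)}.$$
It is the case $\nu=1$ of the family in [1],
$$J_\nu(\theta)=(2\nu-1)J(\theta)+(1-\nu)\,\mathrm E_\theta\sum_{i=1}^Q\frac1{\Lambda(i)},\qquad \tfrac12\le\nu\le1. \tag{1}$$
We take $\nu=1$ except in Corollary 1. Given a prior, the expected cost of ARAP is the infimum over pointwise two-step policies with a uniform first step [1, Sec. III].

Let $J^*(\theta,B)$ be the infimum, over policies with budget $B$, of the average of $J$ over all permutations of $\theta$. The competing policy may therefore depend on $k$ and on all the amplitudes. Under an exchangeable prior, every policy with budget $B$ has expected cost at least $\mathrm E J^*(\theta,B)$.

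To *symmetrize* a policy, run it after a uniformly random relabelling of the cells. Its cost becomes the permutation average. Under any signal, cells of equal amplitude then have identically distributed energies.

Write
$$s=B/Q,\qquad \kappa=k/Q,\qquad m_i=e^{-s\theta_i^2/2}.$$
Call $\theta$ *$S$-strong* if $s\theta_i^2\ge S$ for all $i\in\Psi$. Every signal is 0-strong. We study two quantities.

- $C_T(S)$ is the infimum of the $C$ such that, for all $Q$ and $B$, some policy with at most $T$ steps and budget $CB$ has $J(\theta)\le J^*(\theta,B)$ for all $S$-strong $\theta$. The value $T=\infty$ allows any finite number of steps.
- $C_A(S)$ is the infimum of the $C$ such that, for all $Q$, $B$ and i.i.d. priors on $S$-strong signals, ARAP with budget $CB$ has expected cost at most that of every policy with budget $B$.

The cost vanishes when $k=0$, so assume $k\ge1$. Let $\theta^{(i)}$ denote $\theta$ with entry $i$ set to zero.

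*Lemma 1:* Fix a policy, let $\mathrm E_0$ be expectation under $\theta^{(i)}$, and put $x=\mathrm E_0\Lambda(i)$. If a statistic $U$ is bounded between two positive constants, then
$$\mathrm E_\theta U\ge\exp\{\mathrm E_0\ln U-\theta_i^2x/2\}. \tag{2}$$
Moreover,
$$\mathrm E_\theta[1/\Lambda(i)]\ge e^{-\theta_i^2x/2}/x. \tag{3}$$

*Proof:* Under $\theta^{(i)}$, the likelihood ratio $L$ of $\theta$ to $\theta^{(i)}$ satisfies
$$\ln L=\theta_i\sum_tA_i(t)'n(t)-\theta_i^2\Lambda(i)/2.$$
Each $A_i(t)$ is bounded and is chosen before $n(t)$ is drawn. Thus $\mathrm E_0\ln L=-\theta_i^2x/2$. Jensen's inequality applied to $\mathrm E_\theta U=\mathrm E_0[LU]$ gives (2). For (3), take $U=1/(\Lambda(i)+\epsilon)$, use $\mathrm E_0\ln U\ge-\ln(x+\epsilon)$, and let $\epsilon\to0$. ■

Define $F_\kappa(m)=\kappa+(1-\kappa)m^{1/(1-\kappa)}$ for $\kappa<1$, and $F_1=1$.

*Theorem 1:* For all $Q$, $B$ and $\theta$,
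$$J^*(\theta,B)\ge\Gamma(\theta,B):=\frac1s\sum_{i\in\Psi}F_\kappa(m_i)
=\frac{k^2}B+\frac{Q-k}B\sum_{i\in\Psi}\exp\Big\{-\frac{B\theta_i^2}{2(Q-k)}\Big\},$$
where the last term is zero if $k=Q$.

*Proof:* Symmetrize a policy with budget $B$, and put $u_i=\Lambda(i)+\epsilon$. Since $\sum_ju_j\le B+Q\epsilon$ and $u_i/u_j+u_j/u_i\ge2$,
$$(B+Q\epsilon)\sum_{i\in\Psi}\frac1{\Lambda(i)}\ge k^2+\sum_{i\in\Psi}\sum_{j\notin\Psi}\frac{u_j}{u_i}.$$
Fix $i\in\Psi$ and $j\notin\Psi$. Under $\theta^{(i)}$, both cells are among $Q-k+1$ empty cells with identically distributed energies. Hence $\mathrm E_0\ln(u_j/u_i)=0$ and $\mathrm E_0\Lambda(i)\le B/(Q-k+1)$. By (2),
$$\mathrm E_\theta[u_j/u_i]\ge\exp\{-B\theta_i^2/(2(Q-k))\}.$$
Sum over the pairs and let $\epsilon\to0$. ■

*Discussion:* The term $k^2/B$ is the oracle bound of [1, Lemma 1]. The second term accounts for targets that are mistaken for empty cells. For $m,v\in[0,1]$, the weighted arithmetic–geometric mean inequality gives $v^\kappa m\le\kappa v+(1-\kappa)m^{1/(1-\kappa)}$. Therefore
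$$F_\kappa(m)\ge(1-v)\kappa+v^\kappa m\ge(1-v)\kappa+vm, \tag{4}$$
which also holds at $\kappa=1$. With $v=1$, this shows that if all targets have amplitude $\mu$, the gain over exhaustive search is at most $e^{s\mu^2/2}$, however small the ROI.

## III. Search policy

Below, $Z$ is standard normal with distribution function $\Phi$. We repeatedly use
$$\mathrm E e^{-\gamma(Z+b)^2/2}=(1+\gamma)^{-1/2}\exp\Big\{-\frac{\gamma b^2}{2(1+\gamma)}\Big\},\qquad\gamma>-1. \tag{5}$$

### A. Capped requests

Suppose cell $i$ requests energy $g_i\ge0$ from a pool of size $W>0$. The *capping rule* gives it $\min(g_i,K)$, where
$$K=\sup\Big\{u\ge0:\sum_i\min(g_i,u)\le W\Big\}\in[W/Q,\infty].$$
The next lemma shows that the cap adapts to the unknown number of targets.

*Lemma 2:* Suppose $(g_j)_{j\notin\Psi}$ are independent and $\sum_{j\notin\Psi}\mathrm Eg_j\le D<W$. Then there is a function $K_\Psi$ of $(g_j)_{j\notin\Psi}$ such that $K_\Psi\le K$ and
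$$\mathrm E[1/K_\Psi]\le kW/(W-D)^2.$$

*Proof:* For each set of cells $V\supseteq\Psi$, let $K_V>0$ be the unique solution of
$$|V|K_V+\sum_{j\notin V}\min(g_j,K_V)=W.$$
Enlarging $V$ cannot increase $K_V$, and $K_\Psi\le K$. Dividing by $K_V$ gives
$$\frac W{K_V}\le|V|+\sum_{j\notin V}\frac{g_j}{K_{V\cup\{j\}}}.$$
In each summand the numerator and denominator are independent. Put
$$b_n=\frac n{W-D}+\frac D{(W-D)^2},$$
so that $Wb_n=n+Db_{n+1}$. Downward induction on $|V|$, starting from the full set where the sum is empty, yields $\mathrm E[1/K_V]\le b_{|V|}$. Finally, $b_k\le kW/(W-D)^2$ because $k\ge1$. ■

*Algorithm 1: Two-step capped search*

*Step 1:* Give energy $5s/2$ to every cell.

*Step 2:* Apply the capping rule with pool $3B/2$ and requests
$$g_i=s\Big(\tfrac45e^{y_i(1)^2/3}-\tfrac52\Big)_+.$$

### B. Properties of the policy

*Theorem 2:* Algorithm 1 has budget $4B$. For all $Q$, $B$ and $\theta$, its cost satisfies
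$$J(\theta)\le\Gamma(\theta,B)\le J^*(\theta,B).$$
In particular, $\Gamma(\theta,B)\le J^*(\theta,B)\le\Gamma(\theta,B/4)$.

*Proof:* The budget is $5B/2+3B/2$. An empty cell has mean request less than $0.24s$ (Appendix I). Lemma 2 therefore gives
$$\mathrm E[s/K_\Psi]\le\frac{1.5}{1.26^2}\,\kappa\le0.945\kappa.$$
Put $R=s/(5s/2+K_\Psi)$. Since $u\mapsto u/(1+5u/2)$ is increasing and concave,
$$\mathrm ER\le\frac{0.945\kappa}{1+2.3625\kappa}\le\alpha\kappa,\qquad
\alpha=\begin{cases}0.945,&\kappa<1/20,\\0.85,&\kappa\ge1/20.\end{cases}$$

Fix $i\in\Psi$ and put
$$h=\frac s{5s/2+g_i}=\min\Big\{\tfrac25,\ \tfrac54e^{-y_i(1)^2/3}\Big\}.$$
Apply (5) with $\gamma=2/3$ and $b^2=5s\theta_i^2/2$. This gives $H:=\mathrm Eh\le c\,m_i$, where $c=\sqrt{15/16}$.

Both $h$ and $R$ lie in $[0,2/5]$, so
$$s/\Lambda(i)\le\max(h,R)\le h+R-\tfrac52hR.$$
They are independent, because $R$ depends only on empty cells. Since $1-\frac52H\ge0$,
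$$\mathrm E[s/\Lambda(i)]\le H+\alpha\kappa\big(1-\tfrac52H\big)
=\alpha\kappa+H\big(1-\tfrac52\alpha\kappa\big)\le\alpha\kappa+v^\kappa m_i,$$
where $v=c^{1/\kappa}e^{-5\alpha/2}$.

If $\kappa<1/20$, then $v\le(15/16)^{10}e^{-2.3625}<0.05$. Otherwise $v\le e^{-2.125}<0.12$. In both cases $\alpha\le1-v$, and (4) gives $\mathrm E[s/\Lambda(i)]\le F_\kappa(m_i)$. Sum over $i\in\Psi$ and apply Theorem 1. The last assertion follows by running the algorithm with $B/4$ in place of $B$. ■

*Corollary 1:* For every exchangeable prior and every $\nu\in[\frac12,1]$, ARAP with budget $4B$ has expected cost $J_\nu$ at most that of any policy with budget $B$.

*Proof:* Algorithm 1 is pointwise and has a uniform first step, so it suffices to prove the claim for it. Theorem 2 handles the first term of (1). For the second, Algorithm 1 has $\sum_i1/\Lambda(i)\le2Q^2/(5B)$. Any allocation with budget $B$ has $\sum_i1/\Lambda(i)\ge Q^2/B$. ■

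### C. Asymptotic properties

*Theorem 3:* Let $0<\epsilon\le1$. For all $Q$ and $B$, the bound $J(\theta)\le\Gamma(\theta,B)$ is achieved simultaneously for all $S$-strong signals by:

(a) a pointwise two-step policy with a uniform first step and budget $(3+5\epsilon)B$, if $S\ge(25/\epsilon)\ln(2/\epsilon)$;

(b) a pointwise three-step policy with budget $(2+7\epsilon)B$, if $S$ exceeds a constant depending only on $\epsilon$.

*Proof:* In both policies the last step uses the capping rule with pool $(1+4\epsilon)B$. The requests of empty cells will be independent with mean $\epsilon s$. By Lemma 2, the last cap $K$ satisfies
$$\mathrm E[s/K]\le\frac{1+4\epsilon}{(1+3\epsilon)^2}\,\kappa\le\frac\kappa{1+2\epsilon}\le\Big(1-\frac{2\epsilon}3\Big)\kappa. \tag{6}$$

(a) First give $(2+\epsilon)s$ to each cell. With $\gamma=2/(2+\epsilon)$, use the requests
$$g_i=\epsilon s\sqrt{1-\gamma}\;e^{\gamma y_i(1)^2/2}.$$
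By (5), their mean on empty cells is $\epsilon s$. For $i\in\Psi$, (5) and $1-\gamma\ge\epsilon/3$ give
$$\mathrm E[s/g_i]=\frac{\exp\{-\frac{2+\epsilon}{4+\epsilon}s\theta_i^2\}}{\epsilon\sqrt{1-\gamma^2}}
\le\sqrt3\,\epsilon^{-3/2}e^{-\epsilon S/10}m_i\le\frac{2\epsilon}3m_i.$$
Now use $1/\Lambda(i)\le1/g_i+1/K$, (6), and (4) with $v=2\epsilon/3$.

(b) Choose $\zeta$ with $\Pr(|Z|>\zeta)=\epsilon/6$. The three steps are as follows.

1. Give $(1+\epsilon)s$ to each cell.
2. Use the capping rule with pool $2\epsilon B$ and requests $6s\,\mathbf 1\{|y_i(1)|>\zeta\}$. Call this cap $K'$.
3. Use the requests $g_i=\epsilon s\,e^{y_i(2)^2/4}/\sqrt2$.

On empty cells $y_i(2)=n_i(2)$, whatever their energy, so (6) applies. Also $K'\ge2\epsilon s$, and Lemma 2 with Markov's inequality gives $\Pr(K'<6s)\le12\kappa/\epsilon$.

For $i\in\Psi$,
$$\frac s{\Lambda(i)}\le\mathbf 1\{|y_i(1)|\le\zeta\}+\mathbf 1\{|y_i(1)|>\zeta\}\frac s{g_i}+\frac sK.$$
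For large $S$, the first term has mean at most $\exp\{-(\sqrt{(1+\epsilon)s}\,|\theta_i|-\zeta)^2/2\}$. This is $o(1)m_i$ as $S\to\infty$, uniformly over $S$-strong signals.

Conditionally on step 1, (5) bounds the mean of $s/g_i$ by $(2/\epsilon)e^{-\lambda(i,2)\theta_i^2/6}$. Splitting according to whether $K'\ge6s$, the second term has mean at most
$$\frac2\epsilon\Big(e^{-S/2}m_i+e^{-\epsilon S/3}\,\frac{12\kappa}\epsilon\Big).$$
For $S$ large in terms of $\epsilon$, these bounds and (6) give
$$\mathrm E[s/\Lambda(i)]\le(1-\epsilon/3)\kappa+(\epsilon/3)m_i.$$
Apply (4) with $v=\epsilon/3$. ■

Taking $\epsilon=25\ln S/S$ in (a) shows that $C_2(S)$ and $C_A(S)$ are at most $3+O(\log S/S)$.

### D. A note on non-uniform priors

In [1], choosing the first step under a non-uniform prior is described as intractable in general. For independent cells, a convex program gives a constant-factor guarantee.

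*Proposition 1:* Let the $\theta_i$ be independent, with arbitrary laws satisfying $0<\Pr(\theta_i\ne0)\le\frac12$. Some two-step policy with budget $15B$ has expected cost at most that of every policy with budget $B$.

*Proof:* Let $x^*$ minimize the convex function
$$G(x)=\sum_i\frac{\mathrm E\big[\mathbf 1\{\theta_i\ne0\}e^{-\theta_i^2x_i/2}\big]}{x_i}$$
over positive vectors with $\sum_ix_i\le2B$.

For a policy with budget $B$, the numbers $x_i=\mathrm E[\Lambda(i)\mid\theta_i=0]$ sum to at most $2B$. Average (3) over the other entries, using independence and convexity in $x$. The expected cost is then at least $G(x^*)$. By Cauchy–Schwarz it is also at least $\mathrm Ek^2/B$.

Now give $5x_i^*/2$ to cell $i$. Then use the capping rule with pool $10B$ and requests $1.6\,x_i^*e^{y_i(1)^2/3}$. Conditionally on $\theta$, Lemma 2 applies with $D=5.55B>3.2\sqrt3B$. Using (5), the expected cost is at most
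$$\frac{\sqrt{3/5}}{1.6}\,G(x^*)+\frac{10}{4.45^2}\,\frac{\mathrm Ek^2}B\le0.49\,G(x^*)+0.51\,\frac{\mathrm Ek^2}B.$$
This is an average of the two lower bounds. ■

## IV. Comparison of search algorithms

### A. Known prior

A multistep policy can try a cheap search first and pay for a thorough one only if the cheap one fails. A two-step policy must pay for thoroughness in advance.

*Theorem 4:* Fix $0<\eta<1/10$. Let $Q=\lceil e^{(1-5\eta)s/2}\rceil$ and $B=sQ$, and place one target of amplitude 1 in a uniformly random cell.

(a) As $s\to\infty$, a five-step policy with budget $B$ has expected cost at most $(1+o(1))/((1-2\eta)B)$.

(b) For all large $s$, every two-step policy with budget $(3-15\eta)B$ has expected cost at least $1/((1-3\eta)B)$.

Consequently $C_2(S)\ge3$ and $C_A(S)\ge3$ for every $S$.

*Proof:* (a) A *pass at level $a$* has two steps. It first gives energy $a$ to every cell and keeps the $\lfloor\eta Q/8\rfloor$ cells with the largest readings. It then gives $8s$ to each kept cell and reports the first whose new reading exceeds $\sqrt{2s}$, if there is one. A pass uses energy at most $aQ+\eta B$.

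Choose $\zeta$ with $\Pr(Z>\zeta)=\eta/16$. The target is kept if its first reading exceeds $\zeta$ and fewer than $\lfloor\eta Q/8\rfloor$ empty cells have readings above $\zeta$. By Hoeffding's inequality, for large $Q$ and $a\ge\zeta^2$ it is dropped with probability at most
$$q(a)=e^{-(\sqrt a-\zeta)^2/2}+e^{-c_\eta Q},\qquad c_\eta>0.$$
Each verification reading falls on the wrong side of $\sqrt{2s}$ with probability at most $e^{-s}$.

Run a pass at level $\eta s$. If it reports a cell, give that cell $(1-2\eta)B$. Otherwise run a pass at level $(1-4\eta)s$ and give $\eta B$ to any reported cell. This uses at most five steps and energy $B$.

Every cell receives at least $\eta B/Q$, and the probability of any verification error is at most $Qe^{-s}$. Hence the expected cost $\bar J$ satisfies
$$B\bar J\le\frac1{1-2\eta}+\frac{q(\eta s)}\eta+\frac Q\eta\Big(q((1-4\eta)s)+Qe^{-s}\Big).$$
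By the choice of $Q$, the last two terms tend to zero.

(b) Put $C=3-15\eta$ and condition on the seed. The first-step energies $\ell_i$ are then constants; let $\bar\ell$ be their average. Let $L_i$ be the first-step likelihood ratio of a target in cell $i$ against the zero signal. Under the zero signal, $\mathrm E_0\sqrt{L_i}=e^{-\ell_i/8}$.

All total energies are functions of the first-step data. Convexity and Cauchy–Schwarz therefore give
$$Q^2e^{-\bar\ell/4}\le\Big(\mathrm E_0\sum_i\sqrt{L_i}\Big)^2
\le\Big(\mathrm E_0\sum_i\frac{L_i}{\Lambda(i)}\Big)\Big(\mathrm E_0\sum_i\Lambda(i)\Big)\le Q\bar J\cdot CB.$$
If $\bar\ell\le(2-11\eta)s$, it follows that $CB\bar J\ge e^{\eta s/4}$, which suffices for large $s$.

If $\bar\ell>(2-11\eta)s$, use $\Lambda(i)\le\ell_i+CB-Q\bar\ell$. By convexity, for $Q\ge2/\eta$,
$$\bar J\ge\frac1{CB-(Q-1)\bar\ell}\ge\frac1{(1-4\eta)B+2s}\ge\frac1{(1-3\eta)B}.$$
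This proves (b). Taking $s\ge S$ large and $\eta$ small gives $C_2(S)\ge3$.

For $C_A$, fix a large $s\ge S$, and let each $\theta_i$ independently equal 1 with probability $p$ and 0 otherwise. Every two-step policy with budget $CB$ has expected cost at least
$$Qp(1-p)^{Q-1}/((1-3\eta)B).$$
The five-step policy has cost at most $Q/(\eta s)$ on every signal, so signals with several targets contribute $O(p^2)$. By (a), it is strictly better for small $p$. ■

### B. Unknown signal

A policy that has seen one very strong target does not know whether a weak one is also present. It must serve the strong target and still search the other cells. Consider
$$\theta^0=(M,0,\dots,0),\qquad\theta^1=(M,1,0,\dots,0),$$
and put $f(s)=e^{-s/2}(1/s+4/s^2)$. The following lemma is proved in Appendix II.

*Lemma 3:* Fix $s,\epsilon>0$ and let $B=sQ$. For all large $Q$, and then all large $M$,
$$J^*(\theta^0,B)\le(1+\epsilon)/B,\qquad J^*(\theta^1,B)\le f(s)+\epsilon.$$

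*Theorem 5:* We have $C_\infty(S)\ge2$ for every $S$, and $C_2(0)\ge3.35$.

*Proof:* Suppose $C$ has the property defining $C_T(S)$. Fix $s>0$ with $s\ge S$, and take $\epsilon$, $Q$ and $M\ge1$ as in Lemma 3. Symmetrize the policy with budget $CB$. This preserves its guarantee and its number of steps. Write $\mathrm E_0$ and $\mathrm E_1$ for expectations under $\theta^0$ and $\theta^1$.

The guarantee at $\theta^0$ and Jensen's inequality give $\mathrm E_0\Lambda(1)\ge B/(1+\epsilon)$. By symmetry and the guarantee at $\theta^1$,
$$\mathrm E_0\Lambda(2)\le(C-1+\epsilon)\frac{sQ}{Q-1},\qquad\mathrm E_1[1/\Lambda(2)]\le f(s)+\epsilon. \tag{7}$$
Apply (3), let $Q\to\infty$, and then let $\epsilon\to0$. We obtain $C>1$ and
$$\frac{e^{-(C-1)s/2}}{(C-1)s}\le f(s).$$
Letting $s\to\infty$ gives $C\ge2$.

Now let $T=2$, $S=0$ and $s=24$. Condition on the seed, so that $\ell=\lambda(2,1)$ is constant. Under $\theta^0$, the first-step likelihood ratio of $\theta^1$ is $L=\exp(\sqrt\ell Z-\ell/2)$. Since $\Lambda(2)\ge\ell$, the arithmetic–geometric mean inequality gives
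$$\frac{64e^{12}L}{\Lambda(2)}+\Lambda(2)\ge\max\{\ell,\ 16e^6\sqrt L\}.$$
Appendix I shows that the right side has mean greater than $59.6$ for every $\ell\ge0$. Because $\Lambda(2)$ is a function of the seed and the first-step data,
$$64e^{12}\,\mathrm E_1[1/\Lambda(2)]+\mathrm E_0\Lambda(2)\ge59.6.$$
Also $64e^{12}f(24)=28/9$. Passing to the limit in (7) yields $28/9+24(C-1)\ge59.6$, so $C>3.35$. ■

## V. Conclusions and future work

For the ROI cost of [1], with static signals in white Gaussian noise, we have proved the following energy factors.

| Policy | All signals ($S=0$) | Limit as $S\to\infty$ |
|---|---|---|
| ARAP with a known i.i.d. prior, $C_A$ | between 3 and 4 | 3 |
| Two steps, signal unknown, $C_2$ | between 3.35 and 4 | 3 |
| $3\le T\le\infty$ steps, signal unknown, $C_T$ | between 2 and 4 | 2 |

Thus the largest energy saving over ARAP from further steps and arbitrary beams lies between about 4.77 dB and 6.02 dB. The exact constants at $S=0$ remain open. Our results do not cover fluctuating returns, spatially clustered priors, or the cost with additive prior precision studied in [2], [3].

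## Appendix I: Two Gaussian estimates

*The mean request in Algorithm 1.* An empty cell has a positive request when $|Z|>z_0$, where $z_0=\sqrt{3\ln(25/8)}$. Direct integration gives
$$\mathrm Eg_i/s=\tfrac{4\sqrt3}5\Pr(|Z|>z_0/\sqrt3)-\tfrac52\Pr(|Z|>z_0).$$
Here $z_0/\sqrt3>1.067$ and $z_0<1.85$. The normal tail values satisfy $\Pr(|Z|>1.067)<0.287$ and $\Pr(|Z|>1.85)>0.064$. Hence
$$\mathrm Eg_i/s<1.386\cdot0.287-0.16<0.24.$$

*The estimate in Theorem 5.* Let $\psi(\ell)=\mathrm E\max\{\ell,16e^6\sqrt L\}$. If $\ell\le36$, then
$$\psi(\ell)\ge16e^{6-\ell/8}\ge16e^{3/2}>70.$$
For $\ell>36$, use the first entry of the maximum on $\{Z\le2\}$ and the second on $\{Z>2\}$:
$$\psi(\ell)\ge\ell\,\Phi(2)+16e^{6-\ell/8}\Phi(\sqrt\ell/2-2)\ge0.977\ell+b\,e^{6-\ell/8}.$$
We may take $b=13.4<16\Phi(1)$ for $36<\ell\le49$, and $b=14.9<16\Phi(1.5)$ for $\ell>49$.

The last expression is convex in $\ell$, with minimizer $48+8\ln(b/7.816)$. For $b=13.4$ the minimizer exceeds 49, so the least value on $(36,49]$ is
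$$47.873+13.4e^{-1/8}>59.6.$$
For $b=14.9$ the global minimum is $0.977\,(56+8\ln(14.9/7.816))>59.7$.

## Appendix II: Proof of Lemma 3

For $\theta^0$, spend a small fixed fraction of $B$ uniformly and give the rest to the cell with the largest reading. As $M\to\infty$, this is the target with probability tending to one. The uniform step bounds the cost on failure. This proves the first claim.

For $\theta^1$, repeated measurements of cell $i$ with energy $\delta$ are equivalent to observing $X_i(u)=\theta_iu+W_i(u)$ at multiples of $\delta$. Here the $W_i$ are independent standard Brownian motions. Let
$$\tau_i=\inf\{u:X_i(u)<(u-s)/2\}.$$
When $\theta_i=0$, the first-passage formula [17, Sec. 3.5] is
$$\mathrm Ee^{-w\tau_i}=\exp\{\tfrac s4(1-\sqrt{1+8w})\},\qquad w\ge0.$$
Differentiating at zero gives $\mathrm E\tau_i=s$. Integrating over $w$ gives $\mathrm E[1/\tau_i]=1/s+4/s^2$. At time $\tau_i$, the likelihood ratio of amplitude 1 to amplitude 0 equals $e^{-s/2}$. So under amplitude 1 we have $\mathrm E[1/\tau_i]=f(s)$, with $1/\infty=0$.

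Fix an integer $N>4/\epsilon$, and let $\delta=2^{-n}$. Let $\tau_i'$ be the smaller of $N$ and the first multiple of $\delta$ at which $X_i(u)<(u-s)/2$. Then $\tau_i'\ge\min(\tau_i,N)$. Path continuity gives $\tau_i'\to\min(\tau_i,N)$ as $n\to\infty$. For an empty cell $\tau_i$ is unbounded, so $\mathrm E\min(\tau_i,N)<s$. We can therefore fix $\delta\le s$ such that $\mathrm E\tau_i'<s$ on empty cells.

Sample all cells in parallel, stopping cell $i$ at $\tau_i'$. Abort if the next step would exceed the budget. This takes at most $N/\delta$ steps and gives every cell at least $\delta$.

An abort requires $\sum_{j\notin\Psi}\tau_j'>sQ-2N$. By the law of large numbers, this has probability tending to zero as $Q\to\infty$, independently of $M$. The strong target has $\tau_i'=N$ with probability tending to one as $M\to\infty$. Hence, for every placement of the two targets,
$$J\le f(s)+\frac2N+\frac2\delta\Pr(\text{abort})+\frac1\delta\Pr(\tau'_{\rm strong}<N)\le f(s)+\epsilon$$
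for large $Q$ and $M$. ■
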